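# Minimax Estimation of the General Intelligence Trait in Multi-domain LLM Benchmarking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Xu, Feng and Chen (2026) defined the general intelligence trait of $N$ Large Language Models (LLMs) as the median direction of $T$ domain-specific traits in an item response model. When the domains are heterogeneous, their error bound for this overall score is no better than their bound for a single domain. We determine its minimax rate. Suppose that each domain has about $n$ items with unknown parameters, that the total number of items $J$ satisfies $T\lesssim\sqrt J\lesssim N$, and that the heterogeneity $h$ is below a constant. Under their stability assumption, the rate is

$$\frac1{\sqrt J}+\min\Big\{h,\ \frac{1}{\sqrt n\,N^{1/4}(\log eT)^{3/4}}\Big\}.$$

Thus, at a fixed level of heterogeneity, the overall score can be estimated at the rate for identical domains if and only if $T\lesssim\sqrt N(\log N)^{3/2}$. If a few domains may dominate the median, the rate gains the term $\min\{(h/J)^{1/3},n^{-1/2}\}$. With no regularity condition and an even number of domains, the rate is $J^{-1/2}+h$. All upper and lower bounds match up to constants.

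**Keywords:** AI measurement, item response theory, multi-task learning, geometric median, nonsmooth functional estimation

## 1 Introduction

A leaderboard combines many benchmark domains into one score, and this score largely decides how LLMs are compared. Xie et al. (2026) gave it a statistical definition. In their multi-domain Item Response Theory (IRT) model, each domain has its own vector of capabilities, and the general intelligence trait minimizes the total sine distance to these vectors. They proposed a penalized estimator and showed that it is minimax optimal for the domain-specific traits in certain regimes. For the general trait, their best bound is the average of the domain-specific bounds. This leaves open whether an overall score built from many heterogeneous domains can be any more accurate than the score of one domain.

We make two contributions. First, we find the minimax rate for the general trait under three levels of regularity. Write

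$$\rho=n^{-1/2}N^{-1/4}(\log eT)^{-3/4}.$$

| Condition on the domain traits | Minimax rate | Example: $N=n=T$, $h$ fixed |
|---|---|---|
| None ($T\ge4$ even) | $J^{-1/2}+h$ | $1$ |
| Growth (Assumption 4) | $J^{-1/2}+(h\wedge\rho)+\big((h/J)^{1/3}\wedge n^{-1/2}\big)$ | $N^{-2/3}$ |
| Stability (Assumption 3) | $J^{-1/2}+(h\wedge\rho)$ | $(N\log N)^{-3/4}$ |

In the example, the previous bound under stability is $N^{-1/2}$. Second, we construct an estimator that attains the last two rates. It estimates the weight of each domain in the median directly, in place of taking the median of estimated traits.

Three lines of research are relevant.

1. **High-Dimensional Item Response Models.** Frobenius-norm bounds for constrained likelihood estimators are given by Davenport et al. (2014) and Chen et al. (2019, 2020). Huang and Gu (2026) obtain rowwise expansions and rank inference. We use the Frobenius argument for a pilot fit. The main difficulty here lies in the nonsmooth aggregation across domains, which these papers do not consider.

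2. **Multi-task Learning and Geometric Medians.** Shrinkage toward a common center gives task-level rates of the form $J^{-1/2}+(h\wedge n^{-1/2})$ (Duan and Wang, 2023; see also Tian et al., 2025). Tian et al. (2026) show that such penalties are suboptimal under contamination. Their global target minimizes a smooth average risk. Minsker (2015) and Minsker and Strawn (2023) study the geometric median as an estimator, and the latter prove growth inequalities for its objective. In our problem the median is the estimand, and the points that define it are latent. We know of no earlier minimax rate for this problem.

3. **Nonsmooth Functional Estimation.** We use polynomial approximation for upper bounds and moment matching for lower bounds, following Lepski et al. (1999), Cai and Low (2011) and Collier et al. (2020). Zhou et al. (2022) extend this approach to non-Gaussian noise with U-statistics. The factor $N^{-1/4}$ is familiar from signal detection (Ingster and Suslina, 2003). Our functional is vector valued and defined only implicitly, so these tools must be combined with an iterative search and a variance reduction step.

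Section 2 states the problem. Section 3 describes the estimator, Section 4 presents the results, and Section 5 discusses their scope. All proofs are in the Supplementary Materials that follow.

## 2 Setting and Research Questions

Let $\mathbb H=\{x\in\mathbb R^N:\sum_ix_i=0\}$, with $\langle x,y\rangle=x^\top y/N$ and $\|x\|=\|x\|_2/\sqrt N$. Let $\mathbb S$ be its unit sphere. Domain $t$ has $J_t$ items and a trait $\theta_t\in\mathbb S$. Put $n=\min_tJ_t$ and $J=\sum_tJ_t$. The binary responses are independent, with

$$P(y_{itj}=1)=\Lambda(a_{tj}\theta_{it}+d_{tj}),\qquad \Lambda(u)=\frac{e^u}{1+e^u}.$$

All parameters are unknown. For $x,y\in\mathbb S$, let $\sin(x,y)=\sqrt{1-\langle x,y\rangle^2}$. The general intelligence trait $\theta_G$ minimizes

$$H(x)=\sum_{t=1}^T\sin(x,\theta_t)$$

over $\mathbb S$, with its sign chosen so that $\langle\theta_G,\sum_t\theta_t\rangle\ge0$. Write $r_t=\sin(\theta_G,\theta_t)$, $r_{\min}=\min_tr_t$ and $\bar r=T^{-1}\sum_tr_t$.

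With $h=\max_tr_t$, Theorem 2 of Xie et al. (2026) bounds the estimation error for $\theta_G$ by $(N\wedge J)^{-1/2}+h$. Under a stability assumption, it improves this to

$$\big[(N\wedge J)^{-1/2}+h\big]\wedge(N\wedge n)^{-1/2}.\tag{1}$$

We ask how much (1) can be improved, and when the fully pooled rate $J^{-1/2}$ is attainable.

The obstacle can be seen informally from the first-order condition. When every $r_t$ is positive,

$$\theta_G\ \propto\ \sum_t\frac{\langle\theta_G,\theta_t\rangle}{r_t}\,\theta_t .$$

Substituting estimated traits inflates each $r_t^2$ by a term of order $1/n$. This distorts the weights systematically, so averaging over domains does not remove the error.

## 3 Proposed Method

### 3.1 Nearly Unbiased Block Scores

In each domain, we divide the items at random into disjoint blocks. There is a pilot block and a starting block, each with $\lfloor n/4\rfloor$ items. Further blocks are specified in Section 3.2. We drop the index $t$ here. The constants $C_0$ and $c_0$ are those of Assumption 1 below.

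1. Maximize the joint likelihood of the pilot block subject to $\theta\in\mathbb S$, $\|\theta\|_\infty\le C_0$ and $(a_j,d_j)\in[0,C_0]\times[-C_0,C_0]$. Let $\hat F(u)$ be the average of $\Lambda(\hat a_ju+\hat d_j)$ over the pilot items, and let $\bar y_i$ be the accuracy of LLM $i$ on them. Let $\check\theta_i$ minimize $|\hat F(u)-\bar y_i|$ over $|u|\le C_0$. Center and normalize $\check\theta$ to obtain $\theta^\circ\in\mathbb S$.

2. For every other item $j$, obtain $(\hat a_j,\hat d_j)$ by logistic regression of its responses on $\theta^\circ$, constrained to the same box. With $\hat u_{ij}=\hat a_j\theta_i^\circ+\hat d_j$, form the working responses
$$Z_{ij}=\hat u_{ij}+\frac{y_{ij}-\Lambda(\hat u_{ij})}{\Lambda'(\hat u_{ij})}.$$

3. For each block other than the pilot, let $\bar Z\in\mathbb H$ be the centered average of its vectors $Z_{\cdot j}$. Its *block score* is
$$X=\frac{\bar Z}{\langle\bar Z,\theta^\circ\rangle\vee a_0},\qquad a_0=\frac{c_0}{2C_0}.$$

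The equal-weight estimator $\hat\theta^{\rm eq}$ is the normalized sum of the scores of the $T$ starting blocks.

### 3.2 Proposed Estimator

The inputs are a target accuracy $\epsilon\ge J^{-1/2}$, a constant $\kappa\in(0,1]$, and a large constant $C_*\ge3$. Let $K$ be the largest odd integer not exceeding $1+(\log T)/36$, and let $M=2K$. Since $K$ is odd, $\sin(K\arcsin u)$ is a Chebyshev polynomial up to sign. Hence

$$S(z)=\int_0^z\frac{\sin^2(K\arcsin u)}{u^2}\,du\Big/\int_0^1\frac{\sin^2(K\arcsin u)}{u^2}\,du$$

is an odd polynomial of degree $2K-1$.

Put $\gamma=\kappa/480$ and $s_\tau=C_*\epsilon(1-\gamma^2)^{-\tau/2}$. Start from $x=\hat\theta^{\rm eq}$, and run one stage for each integer $\tau\ge1$ with $s_\tau\le1$, in decreasing order of $\tau$. At stage $\tau$, set

$$\eta=\frac{\kappa s_\tau}{216},\qquad R=K\eta,\qquad f(y)=\frac{S(y/R)}{y}=\sum_{k=0}^{K-1}f_ky^{2k}.$$

In each domain, take seven groups of $M$ new blocks, each block having $m_\tau=\lfloor n/(100K\tau^2)\rfloor$ items. All stages together use fewer than $n/4$ items per domain. Let $V^{(g)}_{t1},\dots,V^{(g)}_{tM}$ be the block scores of group $g$, projected onto $x^\perp$, and let $V_t^{(g)}$ be their average.

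1. **Find the nearby domains.** Let $I=\{t:\langle V_t^{(1)},V_t^{(2)}\rangle\le R^2/16\}$.

2. **Estimate the weights.** For $t\notin I$, let $\hat w_t=\big(\langle V_t^{(3)},V_t^{(4)}\rangle\vee R^2/256\big)^{-1/2}$. For $t\in I$, let $\hat w_t=U_t$, where
$$U_t=\sum_{k=0}^{K-1}f_k\ \underset{l_1,\dots,l_{2k}\text{ distinct}}{\operatorname{average}}\ \prod_{j=1}^k\big\langle V^{(5)}_{tl_{2j-1}},V^{(5)}_{tl_{2j}}\big\rangle .$$
Let $\hat c_t$ be the average of $\langle X,x\rangle$ over the block scores $X$ of group 6, and put $\pi_t=\hat w_t\hat c_t$.

3. **Update.** Let $\Pi$ be the orthogonal projection onto the span of $\{V_t^{(3)}:t\in I\}$, and let
$$\hat g=\Pi\sum_{t\in I}\pi_tV_t^{(7)}+\sum_{t\notin I}\pi_tV_t^{(7)}.$$
Replace $x$ by the normalization of $x+\gamma s_\tau\hat g/\|\hat g\|$, where $0/0=0$.

The final iterate is our estimator $\hat\theta_G$. Inner products between independent blocks remove the inflation described in Section 2. The polynomial handles domains too close to $x$ for their distance to be estimated individually. The projection $\Pi$ controls the extra variance caused by the polynomial.

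## 4 Theoretical Properties

Constants $C$ and $c$, and those implied by $\lesssim$ and $\asymp$, depend only on the constants in the assumptions and on the failure probability $\delta$. For a parameter class $\mathcal P$, let $\mathcal R(\mathcal P)$ be the infimum of all $\epsilon$ for which some possibly randomized estimator satisfies

$$\sup_{\mathcal P}P\big(\|\hat\theta-\theta_G\|>\epsilon\big)\le1/4 .$$

Our upper bounds remain valid with any fixed $\delta>0$ in place of $1/4$.

**Assumption 1.** For fixed $C_0\ge3$ and $c_0\in(0,1]$, we have $\|\theta_t\|_\infty\le C_0$, $0\le a_{tj}\le C_0$, $|d_{tj}|\le C_0$ and $J_t^{-1}\sum_ja_{tj}^2\ge c_0$. The minimizer of $H$ is unique up to sign, $\|\theta_G\|_\infty\le C_0$, and $\langle\theta_G,\theta_t\rangle\ge0$ for all $t$.

**Assumption 2.** We have $N\ge48$. For a fixed $C_1$, $\max_tJ_t\le C_1n$, $T\le C_1\sqrt J$ and $\sqrt J\le C_1N$.

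**Assumption 3 (stability).** There are constants $L\ge1$ and $\epsilon_0>0$ with the following property. Whenever $\theta'_t\in\mathbb S$ and $\max_t\|\theta'_t-\theta_t\|<\epsilon_0$, every minimizer $\theta'_G$ of $H'=\sum_t\sin(\cdot,\theta_t')$ satisfies
$$\sin(\theta'_G,\theta_G)\le\frac LT\sum_t\|\theta'_t-\theta_t\| .$$

Let $\mathcal P(h)$ be the class of parameters satisfying Assumption 1 and $\bar r\le h$. Let $\mathcal P_{\rm st}(h)$ be the subclass that also satisfies Assumption 3.

**Theorem 1.** *Suppose that Assumption 2 holds and $L\ge5000$. There is $h_0=h_0(L,\epsilon_0)>0$ such that, for $0<h\le h_0$,*

$$\mathcal R\big(\mathcal P_{\rm st}(h)\big)\asymp\frac1{\sqrt J}+\Big(h\wedge\frac1{\sqrt n\,N^{1/4}(\log eT)^{3/4}}\Big).$$

*The upper bound holds for every $L\ge1$.*

For fixed $h$, Theorem 1 improves (1) by a factor of order at least $\sqrt T\wedge N^{1/4}(\log eT)^{3/4}$. The rate is $J^{-1/2}$ exactly when $T\lesssim\sqrt N(\log N)^{3/2}$. Beyond this threshold, further domains of the same size reduce the worst-case error only logarithmically. Further LLMs still reduce it polynomially, because they help to determine the weights.

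We comment on the assumptions. Assumptions 1 and 3 are those of Xie et al. (2026) with the constants named, except that we do not require the perturbed minimizer to be unique. Assumption 2 adds $T\lesssim\sqrt J\lesssim N$ to their balance condition. For comparison, their MMLU data have $T=56$, $\sqrt J\approx115$ and $N=4272$. Assumption 2 implies

$$J\asymp nT,\qquad T\lesssim n\wedge N,\qquad n^{-1}+N^{-1}\lesssim J^{-1/2}.\tag{2}$$

Stability combines two separate properties: the objective is well conditioned, and no small set of domains dominates the median. To separate them, define for $s>0$

$$A(s)=\sum_t\frac{s}{r_t+s},\qquad T_{\rm eff}(s)=\sum_t\frac{r_{\min}+s}{r_t+s}.$$

The function $T_{\rm eff}$ is nondecreasing, with values in $[1,T]$. It is the effective number of domains at resolution $s$.

**Assumption 4 (growth).** There is $\kappa\in(0,1]$ such that $H(x)-H(\theta_G)\ge\kappa sA(s)$ for all $x\in\mathbb S$ with $s=\sin(x,\theta_G)>0$.

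By Lemma 1 below, this holds, for example, when the $r_t$ are small and comparable and the departures of the $\theta_t$ from $\theta_G$ are not concentrated along one line.

**Proposition 1.** *(a) If Assumption 4 holds and $\inf_sT_{\rm eff}(s)\ge T/B$, then Assumption 3 holds with $L=8B/\kappa$ and any $\epsilon_0$.*

*(b) Suppose that Assumptions 1 and 3 hold, $N\ge6$, $T\ge512L$ and $\bar r\le h_0(L,\epsilon_0)$. Then $\inf_sT_{\rm eff}(s)\ge T/(32L)$, and Assumption 4 holds with $\kappa$ depending only on $L$.*

Let $\mathcal P_{\rm gr}(h)$ be the subclass of $\mathcal P(h)$ satisfying Assumption 4. In this class, a few domains close to $\theta_G$ may carry most of the weight.

**Theorem 2.** *Suppose that Assumption 2 holds, $\kappa\le1/48$ and $0<h\le\kappa/8$. Then*

$$\mathcal R\big(\mathcal P_{\rm gr}(h)\big)\asymp\frac1{\sqrt J}+(h\wedge\rho)+\Big[\Big(\frac hJ\Big)^{1/3}\wedge\frac1{\sqrt n}\Big].$$

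Both upper bounds rest on the following guarantee, which applies to each configuration of traits separately.

**Theorem 3.** *Suppose that Assumptions 1, 2 and 4 hold and $\bar r\le\kappa/8$. Let $\epsilon\ge J^{-1/2}+\rho$ satisfy $n\epsilon^2T_{\rm eff}(\epsilon)\ge1$. For each $\delta>0$, if $C_*$ is a sufficiently large constant, then $\|\hat\theta_G-\theta_G\|\le C_*\epsilon$ with probability at least $1-\delta$.*

Uniqueness of the median alone does not allow uniformly consistent estimation.

**Proposition 2.** *Suppose that Assumption 2 holds, $T\ge4$ is even and $0<h\le1/8$. Then $\mathcal R(\mathcal P(h))\asymp J^{-1/2}+h$.*

Our classes constrain the mean of the $r_t$. If the maximum is constrained instead, all upper bounds still hold. The proofs give the same lower bounds, except that $h\wedge\rho$ becomes $(h/\log eT)\wedge\rho$.

## 5 Discussion

An overall score can be much more accurate than the domain scores it summarizes, even when the domains measure different traits. Its accuracy is limited by the effective number of domains and by how well their weights can be learned. The upper bounds use the IRT model only through the bias and tail bounds of Lemma 2. They therefore carry over to other multi-task models with block estimates of the same quality.

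Several questions remain. We have not treated large heterogeneity or sizes outside Assumption 2. The estimator takes $\epsilon$ and $\kappa$ as inputs, and we have neither optimized its constants nor studied it numerically. For any realistic $T$ our choice gives $K=1$, so the weights are simply truncated inverse distances. Higher degrees serve only to obtain the sharp logarithm. We have shown that the bound (1) is not the minimax rate, but we have not determined the actual rate of the penalized estimator of Xie et al. (2026). Confidence intervals for individual overall scores and ranks are a natural next step.

## Supplementary Materials

### A Geometry of the Objective

The quantity $\sin(x,y)$ equals the operator norm of $x\otimes x-y\otimes y$, and also its Frobenius norm divided by $\sqrt2$. It therefore satisfies the triangle inequality.

For $x\in\mathbb S$, define

$$\psi_t(x)=\langle x,\theta_t\rangle\,\frac{\theta_t-\langle x,\theta_t\rangle x}{\sin(x,\theta_t)},$$

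with $\psi_t(x)=0$ if the sine vanishes.

Fix a base point $\mu\in\mathbb S$. It is $\theta_G$ unless stated otherwise, and $r_t$, $\bar r$ and $A$ are computed relative to it. Write $\theta_t=c_t\mu+r_tu_t$ with unit vectors $u_t\perp\mu$. Let $G=\sum_t\psi_t(\mu)$ and $T_0=\#\{t:r_t=0\}$.

**Lemma 1.** *Let $x=\sqrt{1-s^2}\,\mu+se$, where $e\perp\mu$ is a unit vector and $0<s\le1$. Put $\phi_t^2=1-\langle e,u_t\rangle^2$. For any base point,*

$$\sin(x,\theta_t)\ge r_t\sqrt{1-s^2}-s\langle\psi_t(\mu),e\rangle,\tag{3}$$

$$H(x)-H(\mu)\ge sT_0-s\langle G,e\rangle+\sum_{r_t>0}\frac{s^2\phi_t^2}{2(r_t+s)}-s^2T\bar r.\tag{4}$$

*If $s\le r_t/2$ for every nonzero $r_t$, then also*

$$H(x)-H(\mu)\le sT_0-s\langle G,e\rangle+2s^2\sum_{r_t>0}\phi_t^2/r_t.\tag{5}$$

*Proof.* If $r_t=0$, the sine equals $s$. Otherwise let $\ell_t$ be the right side of (3). Expanding the squares gives

$$\sin^2(x,\theta_t)=\ell_t^2+s^2\phi_t^2,$$

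which proves (3). Since $|\ell_t|\le\sin(x,\theta_t)\le r_t+s$, we have $\sin(x,\theta_t)-\ell_t\ge s^2\phi_t^2/(2(r_t+s))$. Together with $\sqrt{1-s^2}\ge1-s^2$, this gives (4). If $s\le r_t/2$, then $\ell_t\ge r_t/3$ and $\sin(x,\theta_t)-\ell_t\le s^2\phi_t^2/(2\ell_t)$. This gives (5). ∎

At $\mu=\theta_G$, letting $s\to0$ in (5) shows that $\|G\|\le T_0$. We also use the bounds $Ts/2\le A(s)\le T$ for $s\le1$.

**Proof of Proposition 1(a).** Let $x$ minimize $H'$, and suppose that $s=\sin(x,\mu)>0$. Write $\Delta(\theta)=\sin(x,\theta)-\sin(\mu,\theta)=P(\theta)/Q(\theta)$, where

$$P(\theta)=\langle\mu,\theta\rangle^2-\langle x,\theta\rangle^2,\qquad Q(\theta)=\sin(x,\theta)+\sin(\mu,\theta).$$

On $\mathbb S$, $P$ is $2s$-Lipschitz, $Q$ is 2-Lipschitz, and $|\Delta|\le s$. Also $Q(\theta_t)\ge r_t\vee s$. Therefore

$$|\Delta(\theta_t)-\Delta(\theta_t')|=\frac{|P(\theta_t)-P(\theta'_t)-\Delta(\theta'_t)(Q(\theta_t)-Q(\theta'_t))|}{Q(\theta_t)}\le\frac{8s\|\theta_t-\theta'_t\|}{r_t+s}.$$

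Since $\sum_t\Delta(\theta_t')\le0$ and $s/(r_{\min}+s)=A(s)/T_{\rm eff}(s)$,

$$\kappa sA(s)\le\sum_t\Delta(\theta_t)\le\frac{8A(s)}{T_{\rm eff}(s)}\sum_t\|\theta_t-\theta'_t\|.\qquad∎$$

**Proof of Proposition 1(b).** *Case 1: $T_0>0$.* For each $t$ with $r_t=0$, take a unit vector $z_t\perp\mu$ and replace $\theta_t$ by the normalization of $\mu+\varepsilon z_t$. For $y\perp\mu$, let $x$ be the normalization of $\mu+\varepsilon y$. As $\varepsilon\to0$,

$$\frac{H'(x)-H(\mu)}{\varepsilon}\to\Phi(y)=\sum_{r_t=0}\|y-z_t\|-\langle G,y\rangle$$

uniformly on bounded sets. By Assumption 3 and compactness, $\Phi$ has a minimizer with $\|y\|\le LT_0/T$.

Fix a unit vector $z\perp\mu,G$. If all $z_t=z$, then every minimizer has $\langle y,z\rangle=1$. Hence $T_{\rm eff}(s)\ge T_0\ge T/L\ge2$.

Next take $z_t=\pm z$, using each sign at least $T_0/3$ times. At the minimizer $y$, at least $T_0/3$ indices have $\langle y,z_t\rangle\le0$. If $G\neq0$, the derivative of $\|y-z_t\|$ in the direction $G/\|G\|$ is at most $L/\sqrt{L^2+1}$ for these indices, and at most 1 for the others. The sum of these derivatives is at least $\|G\|$. Thus $T_0-\|G\|\ge c_LT$ for some $c_L>0$ depending only on $L$, and this also holds if $G=0$. Now (4) gives Assumption 4 with $\kappa=c_L/2$, provided that $\bar r\le c_L/2$.

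*Case 2: $T_0=0$.* Here $G=0$. Put $r=r_{\min}\le\bar r$ and $W=\sum_t1/r_t$. We perturb only the directions $u_t$, so that $H'(\mu)=H(\mu)$. Every perturbed domain has $c_t^2\ge1/2$ when $h_0$ is small.

First move the direction of one domain with $r_t=r$ by a small distance $\varepsilon$. Then $\varepsilon/\sqrt2\le\|G'\|\le\varepsilon$. By (5), $\min H'-H(\mu)\le-\varepsilon^2/(16W)$. By Assumption 3, the minimum is attained at sine distance at most $Lr\varepsilon/T$ from $\mu$. So (4) gives $\min H'-H(\mu)\ge-2Lr\varepsilon^2/T$ when $L\bar r^2\le1$. Hence

$$\inf_sT_{\rm eff}(s)=rW\ge T/B,\qquad B=32L.$$

In particular, at least $T/(2B)$ domains have $r_t\le2Br$.

We claim that, for a small $\varepsilon$ depending only on $L$, every unit vector $e\perp\mu$ satisfies

$$\sum_t\phi_t^2/r_t\ge\varepsilon^2T/r.\tag{6}$$

Suppose that (6) fails. After changing the sign of $e$ if necessary, at least $T/(8B)$ domains have both $r_t\le2Br$ and $\langle e,u_t\rangle\le-1/2$. Since $T\ge16B$, at least $T/(16B)$ of them can be arranged in pairs. For each pair, choose a unit vector $z$ orthogonal to $\mu$, $e$ and both directions. Set

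$$u_t'=\sqrt{1-\varepsilon^2/c_t^2}\;u_t\pm(\varepsilon/c_t)z,$$

with opposite signs within the pair. The $z$ terms cancel in $G'$. With $b=1/(64B)$, we obtain

$$\|G'\|\le2\varepsilon^2T,\qquad\langle G',e\rangle\ge b\varepsilon^2T,\qquad\sum_t\phi_t'^2/r_t\le3\varepsilon^2T/r.$$

Inequality (5) at $s=br/12$ gives $\min H'-H(\mu)\le-b^2\varepsilon^2Tr/24$. On the other hand, each trait has moved by at most $4B\varepsilon r$. Assumption 3 and (4) then give

$$\min H'-H(\mu)\ge-(8LB\varepsilon+16L^2B^2\bar r^2)\,\varepsilon^2Tr.$$

These bounds contradict each other when $\varepsilon$ and $h_0$ are small, which proves (6).

Since $r_t/(r_t+s)\ge r/(r+s)$, (4) and (6) give $H(x)-H(\mu)\ge(\varepsilon^2/2-2\bar r)sA(s)$. ∎

### B Properties of the Block Scores

For upper bounds we may assume that $J$ exceeds a large constant, since the error never exceeds 2. By (2), $n$ and $N$ are then large too. Both $K$ and the number of stages are $O(\log n)$, uniformly in $C_*$. So every block has at least $\sqrt n$ items.

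**Lemma 2.** *Under Assumptions 1 and 2, there is an event of probability at least $1-\delta/3$, determined by the block allocation and the pilot responses, on which the following holds conditionally on these variables. The block scores are independent. The score $X$ of a block of $m$ items in domain $t$ satisfies*

$$\|EX-\theta_t\|\le C\Big(\frac1n+\frac1N+\frac1{\sqrt{mN}}\Big),\qquad Ee^{\langle X-EX,u\rangle}\le\exp\Big(\frac{C\|u\|^2}{mN}\Big)\quad(u\in\mathbb H).$$

*Proof.* Put $\beta_0=1/n+1/N$. The mean discrimination in each domain is at least $2a_0$. By Hoeffding's inequality for sampling without replacement, every block has mean discrimination at least $a_0$, except with probability $Je^{-c\sqrt n}=o(1)$.

*The pilot.* Let $Y$ be the pilot response matrix of one domain. Let $D$ be the difference between the fitted and true log-odds matrices, which has rank at most 4. Strong convexity of the logistic loss on bounded intervals gives

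$$c\|D\|_F^2\le\operatorname{tr}\big((Y-EY)^\top D\big)\le2\|Y-EY\|_{\rm op}\|D\|_F.$$

Except with probability $2e^{-(N+n)}$, we have $\|Y-EY\|_{\rm op}\le C\sqrt{N+n}$ (Vershynin, 2018, Theorem 4.4.5). The fitted and true traits lie in $\mathbb S$ and all slopes are nonnegative, so

$$\|D\|_F^2\ge N\sum_j\big[(\hat a_j-a_j)^2+(\hat d_j-d_j)^2\big].$$

Hence $|\hat F-F|\le C\sqrt{\beta_0}$ on $[-C_0,C_0]$, where $F$ is the true counterpart of $\hat F$. Since $F'\ge c$ there and $E\bar y_i=F(\theta_i)$,

$$|\check\theta_i-\theta_i|\le C\big(\sqrt{\beta_0}+|\bar y_i-E\bar y_i|\big).$$

The variable $N^{-1}\sum_i(\bar y_i-E\bar y_i)^4$ has mean $O(n^{-2})$ and variance $O(N^{-1}n^{-4})$. Apply Chebyshev's inequality and a union bound over the $T\lesssim N$ domains. With the required probability, every domain then satisfies

$$N^{-1}\sum_i(\theta_i^\circ-\theta_i)^4\le C\beta_0^2,\qquad\|\theta^\circ\|_\infty\le C.\tag{7}$$

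Here we used that standardization changes each entry of $\check\theta$ by $O(\sqrt{\beta_0})$. From now on we condition on the allocation and the pilot.

*One item.* The vector $Z_{\cdot j}$ depends only on the responses to item $j$, which gives independence. The average logistic loss of item $j$ is strongly convex on the box, because $\theta^\circ$ is standardized and bounded. Its gradient at the true $(a_j,d_j)$ has mean square $O(\beta_0)$. So $(\hat a_j,\hat d_j)$ has mean squared error $O(\beta_0)$, and changing one response moves it by $O(1/N)$.

Let $u_{ij}$ be the true log-odds, and let $\hat u'_{ij}$ be $\hat u_{ij}$ recomputed with $y_{ij}$ set to zero. Then $\hat u'_{ij}$ is independent of $y_{ij}$, and $|\hat u_{ij}-\hat u_{ij}'|\le C/N$. Taylor's theorem gives

$$|EZ_{ij}-u_{ij}|\le C/N+CE(\hat u'_{ij}-u_{ij})^2\le C\big(\beta_0+(\theta_i^\circ-\theta_i)^2\big).$$

By (7), $\|E\bar Z-\bar a\theta\|\le C\beta_0$, where $\bar a\ge a_0$ is the mean discrimination of the block.

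*One block.* Let $\|u\|=1$. Changing $y_{ij}$ moves $Z_{ij}$ by $O(1)$ and the other entries of $Z_{\cdot j}$ by $O(1/N)$. It therefore moves $\langle\bar Z,u\rangle$ by at most $C(|u_i|+1)/(mN)$. The same holds for $\langle X,u\rangle$, since $\bar Z$ and $\theta^\circ$ have bounded entries. The squares of these bounds sum to $O(1/(mN))$. McDiarmid's inequality gives the exponential moment bound.

Finally, $\langle\theta,\theta^\circ\rangle=1-\|\theta-\theta^\circ\|^2/2=1-O(\beta_0)$. Hence

$$E\|X-\bar Z/\bar a\|\le CE|\langle\bar Z,\theta^\circ\rangle-\bar a|\le C\big(\beta_0+(mN)^{-1/2}\big),$$

which gives the bias bound. ∎

We work conditionally on this event in Sections C and D. Since $\|\theta_t-\theta_G\|\le\sqrt2r_t$, Lemma 2, (2) and Chebyshev's inequality give

$$\|\hat\theta^{\rm eq}-\theta_G\|\le3\bar r+CJ^{-1/2}\tag{8}$$

with probability at least $1-\delta/3$.

### C Estimation of the Search Direction

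Fix a stage $\tau$ and condition on the earlier stages, so that $x$ is fixed. Let $\beta$ be the bias bound of Lemma 2 for blocks of size $m_\tau$. Choose $\sigma\asymp(Mm_\tau)^{-1/2}\asymp\tau/\sqrt n$ so that each block score is sub-Gaussian with variance proxy $M\sigma^2/N$. Group averages then have proxy $\sigma^2/N$. Put

$$\zeta=\big(\sigma N^{-1/4}K^{-3/4}+\beta\big)/\eta .$$

The choice of $K$ gives $e^{9K}\lesssim T^{1/4}\lesssim N^{1/4}$. Together with (2), this yields

$$\beta\le\zeta\eta,\qquad\frac{\sigma^2}{\sqrt N}\le\zeta^2\eta^2K^{3/2},\qquad\frac{e^{8K}\sigma}{\sqrt N}\lesssim\zeta\eta,\tag{9}$$

$$\zeta\eta\lesssim J^{-1/2}+\tau\rho,\qquad e^{4K}\zeta\eta\lesssim\sigma.\tag{10}$$

Throughout this section, $\zeta$ is assumed to be below a sufficiently small constant.

Let $v_t$ be the projection of $\theta_t$ onto $x^\perp$. Put $q_t=\|v_t\|=\sin(x,\theta_t)$ and $\alpha_t=\eta/(q_t+\eta)$. Let $\lambda_t=S(q_t/R)$ if $t\in I$ and $q_t\le R/2$, and let $\lambda_t=1$ otherwise. We will compare $\hat g$ with

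$$g=\sum_t\lambda_t\psi_t(x).$$

The denominator in the definition of $S$ is at least $K/3$, as integration over $[0,1/K]$ shows. The coefficient of $u^j$ in $\sin(K\arcsin u)$ is at most $K^j/j!$ in absolute value. It follows that

$$0\le\lambda_t\le1,\qquad1-\lambda_t\le\frac{3\eta}{q_t},\qquad\sum_k|f_k|y^{2k}\le\frac3\eta e^{2y/\eta}\quad(y\ge0).\tag{11}$$

Also $0\le f(y)\le C/(y+\eta)$ on $[0,R]$. In the next two lemmas we drop the index $t$ and write $D=q\vee R$.

**Lemma 3.** *We have $\|U-f(q)\|_{L^2}\le C\zeta\eta^{-1}e^{3D/\eta}$. If $q\le R/2$, then also $|EU-f(q)|\le C\beta/(q+\eta)^2$.*

*Proof.* Use orthonormal coordinates on $x^\perp$, and let $P(z)=\sum_kf_k(z^\top z)^k$. Write $V^{(5)}_l=v+z_l$ and $b_l=Ez_l$, so that $\|b_l\|\le\beta$. As a function of its $M$ arguments, $U$ is the unique symmetric multi-affine function that equals $P$ on the diagonal. With $(M)_k=M!/(M-k)!$, it follows that

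$$U-f(q)=\sum_{k\ge1}\frac1{(M)_k}\sum_{l_1<\dots<l_k}\nabla^kP(v)[z_{l_1},\dots,z_{l_k}].\tag{12}$$

*Second moment.* Let $\Sigma=(M\sigma^2/N)\mathrm{Id}+2M\sum_lb_lb_l^\top$. The second moment matrix of each vector $(1,z_l)$ is dominated by $\operatorname{diag}(1+1/M,\Sigma)$. Tensor products preserve this order, and $(M)_k\ge(M/e)^k$. With $\Gamma=e\Sigma/M$, we obtain

$$E(U-f(q))^2\le e\sum_{k\ge1}\frac1{k!}\big\|(\Gamma^{1/2})^{\otimes k}\nabla^kP(v)\big\|_F^2=e\,E|P(v+W)-P(v)|^2.$$

Here $W$ is a circular complex Gaussian vector with covariance $\Gamma$. The equality follows from the orthogonality of monomials in independent complex Gaussian variables.

Write $(v+W)^\top(v+W)=q^2+\Delta$, where $\Delta=2v^\top W+W^\top W$ has mean zero. By (9), $\|\Gamma\|_F\lesssim\zeta^2\eta^2K^{3/2}$ and $\|\Gamma\|_{\rm op}\lesssim\zeta^2\eta^2K$. The Hanson–Wright inequality gives

$$\|\Delta\|_{L^{2K}}\lesssim q\sqrt{K\|\Gamma\|_{\rm op}}+\sqrt K\|\Gamma\|_F+K\|\Gamma\|_{\rm op}\lesssim\zeta D^2.$$

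For $k<K$, the binomial theorem now gives

$$\|(q^2+\Delta)^k-q^{2k}\|_{L^2}\le D^{2k}\big((1+C\zeta)^k-1\big)\le C\zeta(2D^2)^k.$$

Summing with (11) proves the first claim.

*Bias.* Let $\Omega=\{y\in\mathbb C:|y|\le7R/8,\ |\operatorname{Im}y|\le\eta\}$. On $\Omega$, the imaginary part of $\arcsin(y/R)$ is $O(1/K)$, so $\sin(K\arcsin(y/R))$ is bounded. The derivative of $S(y/R)$ is therefore $O(\eta^{-1}\wedge\eta|y|^{-2})$ there. Integrating from zero shows that $S(y/R)$ is bounded on $\Omega$. Using (11) for $|y|\le\eta$, we conclude that $|f'(y)|\le C/(|y|+\eta)^2$ on $\Omega$.

Let $u$ be a real unit vector and let $\omega$ be complex with $|\omega|\le\eta/8$. Then $P(v+\omega u)=f(y)$, where $y$ is the square root of $q^2+2\omega v^\top u+\omega^2$ nearest to $q$. Since $|y+q|\ge q\vee|y-q|$, we have $|y-q|\le3|\omega|$. So $y\in\Omega$, and

$$|P(v+\omega u)-P(v)|\le C\eta/(q+\eta)^2.$$

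Cauchy's estimate and the polarization inequality bound the multilinear norm of $\nabla^kP(v)/k!$ by $C\eta(q+\eta)^{-2}(8e/\eta)^k$. Take expectations in (12) and sum the geometric series. ∎

**Lemma 4.** *Let $\bar\pi=E(\pi\mid I)$. Then:*

1. $E|\bar\pi q-\lambda\langle x,\theta\rangle|\le C\zeta\alpha$;
2. $E\bar\pi^2+E(\pi^2\mathbf 1_{t\notin I})\le C\alpha^2/\eta^2$;
3. $(q+\eta)^2E(\pi-\bar\pi)^2\le Ce^{8K}\zeta^2\alpha^2$;
4. $\eta^2E(\pi^2\mathbf 1_{t\in I})+P(t\in I)\le Ce^{8K}\alpha^2$.

*Proof.* The factor $\hat c$ is independent of $(\hat w,I)$, and $\|\hat c-\langle x,\theta\rangle\|_{L^2}\lesssim\zeta\eta\lesssim\zeta\alpha$. It therefore suffices to prove the four bounds with $\hat w$ in place of $\pi$ and 1 in place of $\langle x,\theta\rangle$.

Let $Q$ be the inner product of two independent group averages, and let $\xi,\xi'$ be their centered parts. Then $|EQ-q^2|\le2q\beta+\beta^2$. A net argument bounds the $L^p$ norm of $\|\xi'\|$ by $C\sigma(1+\sqrt{p/N})$. Conditioning on $\xi'$ then bounds that of $\langle\xi,\xi'\rangle$ by $C\sigma^2(\sqrt{p/N}+p/N)$. Adding the linear terms and using (9), we get for $p\ge2$

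$$\|Q-q^2\|_{L^p}\le C\zeta\eta\big[(q+\eta)\sqrt p+\eta K^{3/2}\sqrt p+\eta p\big].\tag{13}$$

At $p=2D/\eta$, the right side is at most $C\zeta D^2$. Since $\zeta$ is small, Markov's inequality gives

$$P\big(|Q-q^2|\ge D^2/128\big)\le C\zeta^2e^{-20D/\eta}.\tag{14}$$

Note that $1/\alpha\le e^{D/\eta}$. We bound the contributions of three cases.

*Case $t\in I$ and $q\le R/2$.* Here $\lambda=qf(q)$, $D/\eta=K$ and $1/\alpha\le K+1$. The bias bound of Lemma 3 gives parts 1 and 2. Its $L^2$ bound gives parts 3 and 4.

*Case $t\notin I$ and $q\ge R/8$.* Let $Y=\langle V^{(3)},V^{(4)}\rangle/q^2-1$. Then $|EY|\lesssim\zeta\alpha$, and (13) gives $EY^2\lesssim\zeta^2K\alpha^2\lesssim\zeta^2\alpha$. When $|Y|\le1/2$, we have $q\hat w=(1+Y)^{-1/2}$. Otherwise $0\le q\hat w\le16q/R$, and (14) bounds the probability of this event. A Taylor expansion gives

$$|E(q\hat w)-1|\lesssim\zeta\alpha,\qquad E(q\hat w-1)^2\lesssim\zeta^2K\alpha^2,$$

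conditionally on $t\notin I$. These imply parts 1–3, and this case does not contribute to part 4.

*Remaining case.* Either $t\in I$ and $q>R/2$, or $t\notin I$ and $q<R/8$. The probability of this case is bounded by (14). By Lemma 3 and (11), $E(\hat w^2\mid I)\le C\eta^{-2}e^{6D/\eta}$. Multiplying these bounds gives all four parts. ∎

**Lemma 5.** $\displaystyle E\|\hat g-g\|\le C\zeta\sum_t\alpha_t+\frac{C\sigma}{\eta}\Big(\sum_t\alpha_t^2\Big)^{1/2}.$

*Proof.* Put $\mathcal A=\sum_t\alpha_t^2\le\sum_t\alpha_t$. Let $\Pi_t=\Pi$ for $t\in I$, and $\Pi_t=\mathrm{Id}$ otherwise. Write $V_t^{(7)}=\tilde v_t+\xi_t$ with $E\xi_t=0$. Then $\hat g-g=E_1+E_2+E_3+E_4$, where

$$E_1=\sum_t\pi_t\Pi_t\xi_t,\qquad E_2=\sum_t(\pi_t-\bar\pi_t)\Pi_t\tilde v_t,$$

$$E_3=\sum_t\bar\pi_t(\Pi_t\tilde v_t-v_t),\qquad E_4=\sum_t\bar\pi_tv_t-g.$$

Given $I$, the projection $\Pi$, the $\pi_t$ and the $\xi_t$ are mutually independent.

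The rank of $\Pi$ is at most $|I|$. Independence across domains and parts 2 and 4 of Lemma 4 give

$$E\|E_1\|^2\le\sigma^2\sum_tE(\pi_t^2\mathbf 1_{t\notin I})+\frac{\sigma^2}{N}(1+E|I|)\sum_tE(\pi_t^2\mathbf 1_{t\in I})\lesssim\frac{\sigma^2\mathcal A}{\eta^2}+\frac{e^{16K}\sigma^2\mathcal A^2}{N\eta^2}.$$

By (9), the last term is $O(\zeta^2\mathcal A^2)$.

Part 3 and (10) give $E\|E_2\|^2\lesssim e^{8K}\zeta^2\mathcal A\lesssim\sigma^2\mathcal A/\eta^2$.

For $t\in I$ we have $\Pi V_t^{(3)}=V_t^{(3)}$, so

$$\Pi\tilde v_t-v_t=\Pi(\tilde v_t-v_t)+(\mathrm{Id}-\Pi)(V_t^{(3)}-v_t).$$

Thus $E\|E_3\|\le2\beta\sum_tE|\bar\pi_t|+\sigma(\sum_tE\bar\pi_t^2)^{1/2}$, and part 2 applies.

Finally, part 1 gives $E\|E_4\|\lesssim\zeta\sum_t\alpha_t$. ∎

### D Proofs of the Upper Bounds

**Proof of Theorem 3.** Write $\mu=\theta_G$. On the event (8), the starting point is within $1/2$ of $\mu$. The radius of the first stage is at least $1/2$, and if there are no stages then $s_0\ge1/2$. It suffices to show that stage $\tau$ turns $\|x-\mu\|\le s_\tau$ into $\|x-\mu\|\le s_{\tau-1}$, with total failure probability at most $\delta/3$.

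Since $\hat g\perp x$, the normalization in the update is a projection onto the unit ball. It cannot increase the distance to $\mu$. If $\|x-\mu\|<s_\tau/2$, the new distance is thus at most $(1/2+\gamma)s_\tau\le s_{\tau-1}$.

Otherwise write $\mu=\sqrt{1-s^2}\,x+se$ with a unit vector $e\perp x$. Then

$$s_\tau/3\le s\le s_\tau,\qquad\sqrt{1-s^2}\ge1/2,\qquad\eta\le\kappa s/72,\qquad|q_t-r_t|\le s.$$

*Step 1: $g$ points toward $\mu$.* Apply (3) with base point $x$. It gives

$$\langle\psi_t(x),e\rangle\ge k_t:=\big(q_t\sqrt{1-s^2}-r_t\big)/s.$$

Since $k_t\le1\wedge(q_t/s)$, (11) gives $(1-\lambda_t)k_t\le3\eta/(q_t\vee s)\le9\eta/(r_t+s)$. Summing and using Assumption 4,

$$\langle g,e\rangle\ge\frac{\sqrt{1-s^2}\,H(x)-H(\mu)}{s}-\frac\kappa8A(s)\ge\frac\kappa2A(s)-sT\bar r-\frac\kappa8A(s)\ge\frac\kappa8A(s).$$

*Step 2: the length of $g$.* The projections of $\theta_t$ onto $x^\perp$ and $\mu^\perp$ differ by at most $s$. If $r_t\ge2s$, it follows that

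$$\|\lambda_t\psi_t(x)-\psi_t(\mu)\|\le\frac{3\eta}{q_t}+\frac{2s}{r_t}+\|x-\mu\|\le\frac{8s}{r_t+s}.$$

If $r_t<2s$, the final bound still holds, because the left side is at most 2. Since $\|G\|\le T_0\le A(s)$, we obtain $\|g\|\le9A(s)$.

*Step 3: the estimation error.* By (10), $\zeta\lesssim\tau\epsilon/s_\tau$. This is uniformly small when $C_*$ is large, so Lemma 5 applies. We have $\alpha_t\le2s/(r_t+s)$, and hence

$$\sum_t\alpha_t\le2A(s),\qquad\sum_t\alpha_t^2\le4A(s)^2/T_{\rm eff}(s).$$

Since $s\ge\epsilon$, we also have $T_{\rm eff}(s)\ge1/(n\epsilon^2)$. Lemma 5 therefore gives $E\|\hat g-g\|\le C\tau\epsilon A(s)/s_\tau$. By Markov's inequality,

$$P\Big(\|\hat g-g\|>\frac\kappa{16}A(s)\Big)\le\frac{C}{C_*}\,\tau(1-\gamma^2)^{\tau/2}.$$

The sum over $\tau$ is at most $\delta/3$ when $C_*$ is large.

Outside this event, $\langle\hat g,e\rangle\ge\kappa A(s)/16$ and $\|\hat g\|\le10A(s)$. So $u=\hat g/\|\hat g\|$ satisfies $\langle u,\mu-x\rangle\ge\kappa s/160\ge\gamma s_\tau$. Therefore

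$$\|x+\gamma s_\tau u-\mu\|^2\le s_\tau^2-2\gamma^2s_\tau^2+\gamma^2s_\tau^2=s_{\tau-1}^2.\qquad∎$$

**Upper bounds in Theorems 1 and 2 and Proposition 2.** Inequality (8) proves the upper bound in Proposition 2. It also covers both theorems when $h\le\rho$. Assume now that $h>\rho$.

For Theorem 1 with $T\ge512L$, apply Proposition 1(b), decreasing $h_0$ so that $h_0\le\kappa/8$. Then use Theorem 3 with $\epsilon=\rho+\sqrt{32L/(nT)}$.

If $T<512L$, let $\theta_t'$ be the normalized score of the starting block of domain $t$. By Lemma 2, $\max_t\|\theta'_t-\theta_t\|\lesssim n^{-1/2}\asymp J^{-1/2}$ with the required probability. Take a minimizer of $H'$ whose inner product with $\hat\theta^{\rm eq}$ is nonnegative. By Assumption 3 and (8), its error is $O(J^{-1/2})$.

For Theorem 2, Jensen's inequality gives $T_{\rm eff}(\epsilon)\ge1\vee A(\epsilon)\ge1\vee\frac{T\epsilon}{h+\epsilon}$. So Theorem 3 applies with

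$$\epsilon=\rho+\frac2{\sqrt{nT}}+\Big[2\Big(\frac h{nT}\Big)^{1/3}\wedge\frac1{\sqrt n}\Big].\qquad∎$$

### E Proofs of the Lower Bounds

Let $p=\lfloor N/6\rfloor$, so that $p\ge8$ and $N\le7p$. Choose orthonormal vectors $e_0,e_1,e_2\in\mathbb H$ supported on the first $4p$ coordinates, with entries $\pm\sqrt{N/(4p)}$ there. For $\omega\in\{\pm1\}^p$, let $e_\omega\in\mathbb S$ equal $\sqrt{N/(2p)}\,(\omega,-\omega)$ on the next $2p$ coordinates and zero elsewhere.

We describe a domain by a vector $z$, and set $\theta_t=z/\|z\|$, $a_{tj}=\|z\|$ and $d_{tj}=0$. The log-odds of LLM $i$ are then $z_i$. Every $z$ below is $e_0$ plus a small combination of $e_1$, $e_2$ and one $e_\omega$. The bounds and sign conditions of Assumption 1 therefore hold.

#### E.1 The terms $J^{-1/2}$ and $(h/J)^{1/3}\wedge n^{-1/2}$

Let $1\le k\le T$ with $k\equiv T\pmod4$. Put $\varepsilon=c/\sqrt{nk}$ for a small constant $c\le1/8$. Give $k$ domains the vector $e_0+\varepsilon e_\omega$, and let $\mu_\omega$ be its normalization. Divide the other domains equally among the four vectors $e_0\pm(h/4)e_1$ and $e_0\pm(h/4)e_2$.

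If $k=T$, then $\theta_G=\mu_\omega$, $\bar r=0$, $T_{\rm eff}\equiv T$, and Assumption 4 holds with $\kappa=1$. By Proposition 1(a), the parameters lie in all three classes.

If $k<T$, suppose that $k\ge k_*:=(T/(h\sqrt n))^{2/3}$. Then $\varepsilon\le kh/(8T)$. Take $\mu_\omega$ as the base point. The other $T-k$ domains have a common $r_t\le h$. Their directions are $\pm\sqrt{1-b^2}\,e_i+bw$ for $i=1,2$, where $w\perp e_1,e_2$ is a fixed unit vector and $0\le b\le4\varepsilon/h\le k/(2T)$. Hence $\|G\|\le k/2$, and their average $\phi_t^2$ is at least $1/2$. By (4),

$$H(x)-H(\mu_\omega)\ge(1/4-2h)\,sA(s).$$

So $\theta_G=\mu_\omega$, and the parameters lie in $\mathcal P_{\rm gr}(h)$.

The Varshamov–Gilbert lemma provides at least $2^{p/8}+1$ sign vectors with pairwise Hamming distances at least $p/8$. Their targets are at least $\varepsilon/2$ apart. The Kullback–Leibler divergence between Bernoulli laws with log-odds $u$ and $u'$ is at most $(u-u')^2/8$. So the divergences between the data laws are at most $C_1nkN\varepsilon^2/2\le4C_1c^2p$. For small $c$, Fano's method (Tsybakov, 2009, Lemma 2.9 and Theorem 2.5) gives $\mathcal R\gtrsim(nk)^{-1/2}$.

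Taking $k=T$ gives the bound $J^{-1/2}$ for all three classes. If $k_*\le T$, the smallest admissible $k\ge k_*$ is at most $k_*+4$. This gives the bound $(h/J)^{1/3}\wedge n^{-1/2}$ for $\mathcal P_{\rm gr}(h)$. If $k_*>T$, that term is already $O(J^{-1/2})$.

#### E.2 The term $h\wedge\rho$

We may assume that $T$ exceeds a large constant, since otherwise $\rho\lesssim J^{-1/2}$. We may also take $h_0\le1/48$. In this subsection, $K=\lceil\log T\rceil$ and $\varepsilon=c(h\wedge\rho)$ for a small constant $c$. By (2), $K\varepsilon\le Cc$.

*Two laws with matching moments.* For $-3K<j\le3K$, let

$$\varphi_j=\frac{\pi j}{6K},\qquad v_j=3K|\sin\varphi_j|,\qquad w_j=\Big(\frac{\sin K\varphi_j}{K\sin\varphi_j}\Big)^4,\qquad w_0=1.$$

Then $|j|\le v_j\le2|j|\wedge3K$ and $w_j\le1\wedge(3/|j|)^4$. In particular, $\sum_jw_j<10$ and $\sum_jw_jv_j\le C$.

For $0\le k\le K$, the product $w_jv_j^{2k}$ is a trigonometric polynomial in $2\varphi_j$ of degree less than $3K$. Hence $\sum_j(-1)^jw_jv_j^{2k}=0$.

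Let $\nu_0$ and $\nu_1$ be the probability laws that put mass proportional to $w_j$ at $v_j$, over even $j$ and odd $j$ respectively. Their even moments agree up to order $2K$, and their means are bounded. Moreover, $\nu_0(\{0\})\ge1/5$, while $\nu_1$ is supported on $[1,3K]$.

*Two priors.* Put $b=\varepsilon/48$. Form $\lfloor T/4\rfloor$ "positive" pairs and $\lfloor T/4\rfloor$ "negative" pairs of domains. Give any remaining domains the vector $e_0$. The two domains in a pair receive

$$e_0+be_1\pm ye_\omega\quad\text{(positive pair)},\qquad e_0-be_1\pm ye_\omega\quad\text{(negative pair)}.$$

Independently for each pair, $\omega$ is uniform and $y$ solves $\tanh\big(y\sqrt{N/(8p)}\big)=\varepsilon v$ for a random $v$. Thus $\varepsilon v\le y\le2\varepsilon v$. Under the first prior, $v\sim\nu_0$ for positive pairs and $v\sim\nu_1$ for negative pairs. Under the second prior, the two laws are exchanged.

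*The targets are separated.* Let $\mu_\pm$ be the normalization of $e_0\pm be_1$. Consider the first prior, with base point $\mu_+$. Each positive pair contributes zero to $G$. Each negative pair contributes a vector of length at most $4b/y\le1/12$. Hence $\|G\|\le T/48+3\le T/24$.

With prior probability at least $0.9$, we have both $T_0\ge T/12$ and $\bar r\le C\varepsilon\le h$. The first bound follows from the law of large numbers. The second follows from Markov's inequality, since $r_t\le2b+y$. On this event, (4) gives

$$H(x)-H(\mu_+)\ge(1/24-h)Ts\ge sA(s)/48,$$

and $T_{\rm eff}(s)\ge T_0\ge T/12$. Thus $\theta_G=\mu_+$ and the parameters lie in $\mathcal P_{\rm gr}(h)$. By Proposition 1(a) they also lie in $\mathcal P_{\rm st}(h)$, because $8\cdot12\cdot48<5000$. The same statements hold under the second prior with $\theta_G=\mu_-$. Note that $\|\mu_+-\mu_-\|\ge b$.

*The data laws are close.* The two priors differ only in the responses of the $2p$ LLMs on which $e_\omega$ is supported. Fix a pair of domains $t,t'$, and let $m=2(J_t+J_{t'})\le4C_1n$. After recoding, these responses form $p$ sets of $m$ independent signs, and the signs in set $l$ have mean $\omega_l\varepsilon v$.

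Let $\mathcal L_v$ be their likelihood ratio against fair signs, averaged over $\omega$. Under fair signs,

$$E\,\mathcal L_v\mathcal L_{v'}=\Big[\sum_k\binom m{2k}(\varepsilon^2vv')^{2k}\Big]^p=\sum_kB_k(\varepsilon^2vv')^{2k},\qquad0\le B_k\le\frac{(pm^2)^k}{k!}.$$

The definition of $\rho$ ensures that $pm^2(3K\varepsilon)^4\le e^{-5}K$ when $c$ is small. Using the matching moments,

$$E\Big(\int\mathcal L_v\,d(\nu_0-\nu_1)\Big)^2=\sum_{k>K}B_k\Big(\int(\varepsilon v)^{2k}d(\nu_0-\nu_1)\Big)^2\le\sum_{k>K}\frac{(e^{-5}K)^k}{k!}\le e^{-4K}.$$

The total variation distance for one pair is therefore at most $T^{-2}$. For the full data it is at most $1/T$.

Suppose that an estimator had error below $b/2$ with probability at least $3/4$ throughout one of the two classes. Choosing the nearer of $\mu_+$ and $\mu_-$ would then test the two priors with total error probability at most $2(1/4+0.1)=0.7$. This is less than $1-1/T$, a contradiction. Hence $\mathcal R\gtrsim h\wedge\rho$ for both classes, which completes the proofs of Theorems 1 and 2. ∎

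#### E.3 Completion of the proof of Proposition 2

Let $\mu=e_0$, and let $\mu'$ be the normalization of $e_0+(h/2)e_1$. Place $T/2$ traits at each point. We have

$$\sin(x,\mu)+\sin(x,\mu')\ge\sin(\mu,\mu'),$$

with equality only for $x=\pm\mu$ or $x=\pm\mu'$. Indeed, rank-one projections lie on a sphere in the Frobenius norm, so no three of them are collinear.

Move one copy of $\mu'$ by an arbitrarily small amount, and apply this inequality to each of the $T/2\ge2$ pairs of traits. Equality holds for all pairs only at $\pm\mu$, so $\theta_G=\mu$. Moving one copy of $\mu$ instead gives $\theta_G=\mu'$.

Both configurations lie in $\mathcal P(h)$, and their data laws can be made arbitrarily close in total variation. Since $\|\mu-\mu'\|\ge h/3$, we obtain $\mathcal R(\mathcal P(h))\ge h/6$. Section E.1 supplies the term $J^{-1/2}$. ∎

## References

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39.

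Chen, Y., Li, X., and Zhang, S. (2019). Joint maximum likelihood estimation for high-dimensional exploratory item factor analysis. *Psychometrika*, 84.

Chen, Y., Li, X., and Zhang, S. (2020). Structured latent factor analysis for large-scale data: Identifiability, estimability, and their implications. *Journal of the American Statistical Association*, 115.

Collier, O., Comminges, L., and Tsybakov, A. B. (2020). On estimation of nonsmooth functionals of sparse normal means. *Bernoulli*, 26.

Davenport, M. A., Plan, Y., van den Berg, E., and Wootters, M. (2014). 1-bit matrix completion. *Information and Inference*, 3.

Duan, Y. and Wang, K. (2023). Adaptive and robust multi-task learning. *Annals of Statistics*, 51.

Huang, C. and Gu, Y. (2026). From good starts to optimal inference: Generalized latent factor models with missing data. arXiv:2609.11740.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

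Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Minsker, S. (2015). Geometric median and robust estimation in Banach spaces. *Bernoulli*, 21.

Minsker, S. and Strawn, N. (2023). The geometric median and applications to robust mean estimation. arXiv:2307.03111.

Tian, Y., Gu, Y., and Feng, Y. (2025). Learning from similar linear representations: Adaptivity, minimaxity, and robustness. *Journal of Machine Learning Research*, 26.

Tian, Y., Li, M., and Avella Medina, M. (2026). Contaminated multi-task learning with heterogeneity: Fundamental limits and optimal algorithms. arXiv:2607.02681.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Xie, Y., Xu, Y., Feng, Y., and Chen, Y. (2026). LLM benchmarking via representation multi-task learning. arXiv:2610.05613.

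Zhou, F., Li, P., and Zhang, C.-H. (2022). High-order statistical functional expansion and its application to some nonsmooth problems. arXiv:2112.15591.
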